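# A SHORT PROOF OF INSTANCE-DEPENDENT AUTO-EXPLORATION FOR TABULAR DISCOUNTED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that learns from one trajectory must travel to every state it wants to learn about. A recent theorem shows that stochastic policy mirror descent need only pay for this travel until the best action at a state has been identified. We give a simpler proof, for the same algorithm, parameters and assumption. We treat "follow the current policy" as one more action and compare every action with the optimal one through a single inequality in dual coordinates. At the extra action, the inequality keeps the optimal action likely. At a real action, it sets a deadline for resolving the state. Averaged over the final policy, it proves last-iterate convergence. No auxiliary process, occupancy measure or separate last-iterate analysis is needed. A short addendum reduces the iteration count from $(1-\gamma)^{-6}$ to $(1-\gamma)^{-4}$, which answers a question left open with the theorem.

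## 1 INTRODUCTION

Consider a finite MDP with discount factor $\gamma$, observed along one trajectory that cannot be restarted. Anonymous (2027), the *source paper* below, runs stochastic policy mirror descent (SPMD) with rollouts that wait only for states where two actions still have probability at least $\theta$. Its main result, Theorem 3.7 there, bounds the cost of exploration by the largest ratio of a state's hitting cost to its squared gap, with gaps floored at the target resolution. The proof rests on fifteen auxiliary statements, and we know of no other.

The argument shortens when the policy $\pi_t$ is described by its dual coordinates $y_t(s,a)=\pi_t(a|s)^{p-1}/(1-p)$, where $p$ is the Tsallis index. An action has probability at least $\theta$ exactly when its coordinate is at most a level $M$. Let $a^*$ be the optimal action at $s$, $A^*$ the optimal advantage, and $W_t$ the sum of the first $t$ stepsizes. All that the theorem needs from the optimization is

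$$y_t(s,a^*)\le M,\qquad W_t\,A^*(s,a)\le y_t(s,a)+M. \tag{1}$$

**What a proof has to deliver.** *(i) Certification.* The optimal action must stay likely, although the estimates that keep it likely are reliable only while it is. *(ii) Locking.* Actions with a large advantage must soon become unlikely. *(iii) The last iterate.* The final policy must be accurate despite the bias at skipped states. *(iv) Accounting.* The rollout lengths must be summed.

**Contributions.** *Conceptually*, (i) and (ii) are one inequality read at two different actions, and (iii) is a corollary of (ii). The source paper gives each its own argument.

*Technically*, concentration is applied to the real iterates, whether or not they are certified, so (i) becomes a deterministic induction. A maximum over states closes that induction.

*Formally*:

- Theorem 3.3 is the source theorem, with explicit constants. Its proof uses three lemmas.
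- Proposition 3.4 shows that the same run has error at most $3(1-\gamma)\varepsilon$. It is not used for the theorem.

**Scope.** The algorithm, the complexity measures and the theorem are due to the source paper. We do not revisit its examples or lower bounds.

## 2 RELATED WORK AND PRELIMINARIES

**Auto-exploration.** Li & Lan (2025) introduced the truncated Monte Carlo estimator and showed that Tsallis mirror descent keeps optimal actions likely. Ju & Lan (2025) chose the rollout length from the data, and the source paper localized their rule.

We keep several ideas of the source paper and reprove each where it is used. They are the sign argument for the bias (its Lemmas 5.1–5.2), the block argument for hitting (C.1), the use of dual coordinates for locking (5.3), and the comparison of its two complexities (Proposition 3.5). The addendum also uses its observation that rare actions stay rare (B.2). Table 1 lists what changes.

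Table 1: The two proofs. References in the middle column are to the source paper.

| Task | Source paper | This paper |
|---|---|---|
| Circularity in (i) | Virtual process with exact values (G.1, G.9) | Induction on the real run |
| Accumulated value error | Three-point inequality, strong convexity, occupancy weights (G.4, G.5) | Scalar Taylor formula, then (9) at the extra action |
| Certification | Bregman potential and its inversion (G.5, G.8) | The same instance of (9) |
| Locking | Separate argument (5.3) | (9) at a real action |
| Last iterate | Variational form and comparison with averaged values (G.2, G.6) | Average of (1) |
| Accounting | Phases of a locking scale (Appendix H) | One deadline per state |

**Regret, contraction and dual coordinates.** Bounding regret at each state separately goes back to Even-Dar et al. (2009). A Taylor expansion in the dual variable is the method of Audibert & Bubeck (2010), and our Lemma 4.1 is the usual regret estimate in that form. Its lower bound, used only in the addendum, is a version of the fact that regularized leaders have non-negative regret (Gofer & Mansour, 2016). Johnson et al. (2023) and Nanda & Chen (2026) analyze policy mirror descent and natural policy gradient through Bellman contraction. Li & Wei (2026) track differences of dual coordinates when exact $Q$-values are available.

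**MDP.** The spaces $\mathcal S,\mathcal A$ are finite. We take $|\mathcal A|\ge2$, since otherwise there is nothing to learn. Given the past and the current pair $(s_k,a_k)$, the observed cost $C_k\in[0,1]$ has mean $c(s_k,a_k)$. Given $C_k$ as well, the next state has law $P(\cdot|s_k,a_k)$. Write $V^\pi,Q^\pi$ for discounted costs, $P_\pi$ for the state kernel of $\pi$, and $\bar Q:=(1-\gamma)^{-1}$.

**Assumption 2.1.** Some deterministic optimal policy $\pi^*$ has an irreducible kernel $P_{\pi^*}$.

Fix this policy, with values $V^*,Q^*$ and action $a^*=a^*(s)$ at $s$. Put $A^*(s,a):=Q^*(s,a)-V^*(s)$ and $\Delta(s):=\min_{a\ne a^*}A^*(s,a)\in[0,\bar Q]$.

## 3 MAIN RESULTS

### 3.1 The algorithm

**Parameter setting.** Let $\gamma\in[3/4,1)$. The parameters are those of the source paper:

$$p:=\frac1{\log_2\bar Q}\le\frac12,\qquad D:=1+\frac{|\mathcal A|^{1-p}-1}{p(1-p)},\qquad L:=\ln\frac{32|\mathcal S||\mathcal A|K}{\delta},\qquad U:=D\sqrt L,$$

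where $K$ is the least positive integer with

$$K\ge 324\,DL\ln(eK)\,\bar Q^6\varepsilon^{-2}. \tag{2}$$

Thus $D=\widetilde O(|\mathcal A|^{1-p})$ and $K=\widetilde O(|\mathcal A|^{1-p}\bar Q^6\varepsilon^{-2})$. Further,

$$\eta_t:=\frac{\alpha}{\sqrt{t+1}},\qquad \alpha:=\frac{\sqrt D}{\bar Q\sqrt{\ln(eK)}},\qquad W_t:=\sum_{u<t}\eta_u,\qquad \varsigma:=\frac{\varepsilon}{2\bar Q^2},$$

$$\theta:=\min\Big\{\frac1{|\mathcal A|},\ \Big(\frac{p}{1+24p(1-p)U\bar Q}\Big)^{1/(1-p)}\Big\},\qquad L_\gamma:=\Big\lceil\frac{\ln(\bar Q/\varsigma)}{|\ln\gamma|}\Big\rceil .$$

At iteration $t$, a pair $(s,a)$ is *rare* if $\pi_t(a|s)<\theta$. A state is *active* if it has at least two non-rare actions. A *target* is a non-rare pair at an active state.

**Algorithm 1** (Anonymous, 2027). Start from the uniform policy $\pi_0$. For $t=0,\dots,K-1$, do the following, and then return $\pi_K$.

1. Follow $\pi_t$ from the current state, counting time from $0$. Let $\tau_z$ be the time of the first visit to the pair $z$. Stop after $m_t:=L_\gamma+\max_{z\text{ target}}\tau_z$ steps, or after $m_t:=1$ step if there is no target.
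2. For rare $z$, set $\tilde Q_t(z):=\bar Q$. Otherwise set $\tilde Q_t(z):=\sum_{\tau_z\le k<m_t}\gamma^{k-\tau_z}C_k$, which is $0$ if $z$ was not visited.
3. For each $s$, with $x=\pi_t(\cdot|s)$, let $\pi_{t+1}(\cdot|s)$ be the probability vector $v$ minimizing
$$\eta_t\langle\tilde Q_t(s,\cdot),v\rangle+\frac1{p(1-p)}\sum_a\big[(1-p)x_a^p-v_a^p+p\,v_ax_a^{p-1}\big].$$

The source paper defines $m_t$ as the first $m\ge1$ with $\gamma^{m-\min\{\tau_z,m\}}\le\varsigma(1-\gamma)$ at all targets, which is the same number. Let $\mathcal F_t$ be the history up to the first state of rollout $t$.

### 3.2 Hitting cost and local complexity

A stationary policy is *certified* if $\pi(a^*|s)\ge\theta$ for every $s$.

**Definition 3.1.** Let $q_s(\ell)$ be the infimum, over certified policies and starting states, of the probability of visiting $s$ at one of the times $0,\dots,\ell$. Set $H_\theta(s):=\inf_{\ell\ge1}\ell/q_s(\ell)$.

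Certified policies satisfy $P_\pi\ge\theta P_{\pi^*}$, so $H_\theta(s)$ is finite under Assumption 2.1. The infimum over $\ell$ is attained because $\ell/q_s(\ell)\ge\ell$.

**Definition 3.2.** Let $\varepsilon':=(1-\gamma)\varepsilon$ and $\rho(s):=\max\{\varepsilon',\Delta(s)\}$. With $J:=\lceil\log_2(1/\varepsilon')\rceil$, $j_{\min}:=-\lceil\log_2\bar Q\rceil$ and $\max\varnothing:=0$, set

$$\mathcal I_\infty:=\max_s\frac{H_\theta(s)}{\rho(s)^2},\qquad \mathcal I_{\rm ph}:=\sum_{j=j_{\min}}^J4^j\max_{s:\,\Delta(s)\le2^{-j}}H_\theta(s).$$

These are $\mathcal I_\infty(H_\theta;(1-\gamma)\varepsilon)$ and $\mathcal I_{\rm ph}(H_\theta;(1-\gamma)\varepsilon)$ in the source paper.

### 3.3 Sample complexity bound

**Theorem 3.3** (Anonymous, 2027, Theorem 3.7). *Let Assumption 2.1 hold, with $\gamma\in[3/4,1)$, $\delta\in(0,1)$ and $\varepsilon\in(0,\bar Q)$. With probability at least $1-\delta$, Algorithm 1 has both properties below.*

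***(Convergence.)*** *$V^{\pi_K}(s)-V^*(s)\le\varepsilon$ for every $s$.*

***(Sample complexity.)***

$$\sum_{t<K}m_t\le K(1+L_\gamma)+\widetilde O\Big(\frac{|\mathcal A|^{1-p}\,\mathcal I_{\rm ph}}{\theta(1-\gamma)^4}\Big)\le K(1+L_\gamma)+\widetilde O\Big(\frac{|\mathcal A|^{1-p}\,\mathcal I_\infty}{\theta(1-\gamma)^4}\Big). \tag{3}$$

*Explicitly, with $T:=5000\,DL\ln(eK)\,\bar Q^4$,*

$$\sum_{t<K}m_t\le KL_\gamma+\frac{4LT}{\theta}\min\big\{4\,\mathcal I_{\rm ph},\ \ln(eK)\,\mathcal I_\infty\big\}. \tag{4}$$

**Reading the bound.** A state $s$ can be active only during the first $T/\rho(s)^2$ iterations. While it is active, reaching its targets takes at most $4LH_\theta(s)/\theta$ steps. The source paper assumes $\varepsilon<1$. The wider range costs nothing and is used next.

### 3.4 A sharper dependence on the discount factor

**Proposition 3.4.** *Theorem 3.3 remains true with the convergence bound $V^{\pi_K}(s)-V^*(s)\le3(1-\gamma)\varepsilon$.*

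To reach accuracy $\varepsilon_0\in(0,1)$, one may therefore run Algorithm 1 with $\varepsilon=\varepsilon_0\bar Q/3$. This gives $K=\widetilde O(|\mathcal A|^{1-p}(1-\gamma)^{-4}\varepsilon_0^{-2})$, and the gaps are floored at $\varepsilon_0/3$ instead of $(1-\gamma)\varepsilon_0$. It answers the second open question in Section 6 of the source paper.

## 4 PROOF SKETCH

This section states the three lemmas. The appendix proves them and deduces the theorem.

### 4.1 Dual coordinates and an extra action

Define

$$y_t(s,a):=\frac{\pi_t(a|s)^{p-1}}{1-p}>0,\qquad M:=\frac{\theta^{p-1}}{1-p},\qquad y_0:=\frac{|\mathcal A|^{1-p}}{1-p}.$$

Every coordinate starts at $y_0$, and $(s,a)$ is non-rare exactly when $y_t(s,a)\le M$.

Add a symbol $\circ$, meaning "follow the current policy", and let $\mathcal A^\circ:=\mathcal A\cup\{\circ\}$. Its values are the averages $\tilde Q_t(s,\circ):=\sum_a\pi_t(a|s)\tilde Q_t(s,a)$ and $Q^{\pi_t}(s,\circ):=V^{\pi_t}(s)$. Sums over $a$ always run over $\mathcal A$.

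**Lemma 4.1** (Dual step). *Every $\pi_t$ has full support, and there are numbers $\lambda_t(s)\in[0,\bar Q]$ such that, for $a\in\mathcal A$,*

$$y_{t+1}(s,a)=y_t(s,a)+\eta_t\big(\tilde Q_t(s,a)-\lambda_t(s)\big). \tag{5}$$

*Define $y_t(s,\circ)$ by the same recursion, started at $y_0$. Then $y_0\le y_t(s,\circ)\le2U$ for all $t\le K$.*

### 4.2 One rollout

For $a\in\mathcal A^\circ$, measure the estimation error relative to the optimal action:

$$\xi_t(s,a):=(\tilde Q_t-Q^{\pi_t})(s,a)-(\tilde Q_t-Q^{\pi_t})(s,a^*).$$

**Lemma 4.2** (Bias and hitting). *On the event that $\pi_t$ is certified:*

*(a) $\mathbb E[\xi_t(s,a)\mid\mathcal F_t]\ge-\varsigma$ for all $s$ and all $a\in\mathcal A^\circ$;*

*(b) $\Pr(\tau_z>4LH_\theta(s)/\theta\mid\mathcal F_t)\le e^{-L}$ for every target $z=(s,a)$.*

### 4.3 One inequality

For $a\in\mathcal A^\circ$, accumulate the estimation errors and the excess costs:

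$$X_t(s,a):=\sum_{u<t}\eta_u\xi_u(s,a),\qquad E_t(s,a):=\sum_{u<t}\eta_u\big(Q^{\pi_u}(s,a)-V^*(s)\big).$$

Write $R_t(s):=E_t(s,\circ)\ge0$ for the accumulated value error. Subtracting (5) at $a^*$ from (5) at $a$ and summing gives

$$E_t(s,a)+y_t(s,a^*)=y_t(s,a)+E_t(s,a^*)-X_t(s,a),\qquad a\in\mathcal A^\circ. \tag{6}$$

The Bellman equations give

$$Q^\pi(s,a)-V^*(s)=A^*(s,a)+\gamma\sum_{s'}P(s'|s,a)\,(V^\pi-V^*)(s'), \tag{7}$$

and hence

$$E_t(s,a)=W_tA^*(s,a)+\gamma\sum_{s'}P(s'|s,a)R_t(s'),\qquad a\in\mathcal A. \tag{8}$$

In particular $E_t(s,a^*)\le\gamma\|R_t\|_\infty$. With high probability, $X_t\ge-22U$ as long as the earlier iterates are certified. Then (6) becomes

$$\boxed{\,E_t(s,a)+y_t(s,a^*)\le y_t(s,a)+\gamma\|R_t\|_\infty+22U,\qquad a\in\mathcal A^\circ.\,} \tag{9}$$

At $a=\circ$ this is a contraction, which bounds both $R_t$ and $y_t(s,a^*)$. At a real action it bounds the advantage.

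**Lemma 4.3** (Certification and locking). *With probability at least $1-\delta/16$, both bounds in (1) hold for all $0\le t\le K$, $s\in\mathcal S$ and $a\in\mathcal A$.*

Convergence (Part A) follows by averaging the second bound in (1) over $\pi_K$. The sample complexity (Part B) follows by applying it to a non-rare action other than $a^*$.

## 5 DISCUSSION

The second bound in (1) holds for rare actions too. This is why it replaces a last-iterate analysis: it says that an action's probability is small in proportion to how bad the action is. The estimator enters Lemma 4.3 only through its range $[0,\bar Q]$ and Lemma 4.2(a), so the convergence proof covers any estimator with these two properties. The source paper's other open questions, on exponentially large hitting costs and on general lower bounds, are not addressed here.

## AI USE STATEMENT

An AI model wrote this paper. The proofs have not been machine-checked.

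## REPRODUCIBILITY STATEMENT

Section 3.1 fixes every parameter. Beyond elementary facts about MDPs and Markov chains, the only external result used is the Azuma–Hoeffding inequality, stated in the appendix.

## REFERENCES

Anonymous. Instance-dependent auto-exploration for tabular online discounted reinforcement learning. Submission to ICLR, 2027.

Jean-Yves Audibert and Sébastien Bubeck. Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research*, 11:2785–2836, 2010.

Kazuoki Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19(3):357–367, 1967.

Eyal Even-Dar, Sham Kakade, and Yishay Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 34(3):726–736, 2009.

Eyal Gofer and Yishay Mansour. Lower bounds on individual sequence regret. *Machine Learning*, 103(1):1–26, 2016.

Emmeran Johnson, Ciara Pike-Burke, and Patrick Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. *arXiv:2302.11381*, 2023.

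Caleb Ju and Guanghui Lan. Auto-exploration for online reinforcement learning. *arXiv:2512.06244*, 2025.

Wenye Li and Ke Wei. On the policy convergence of policy mirror descent methods. *arXiv:2607.11626*, 2026.

Yan Li and Guanghui Lan. Policy mirror descent inherently explores action space. *SIAM Journal on Optimization*, 35(1):116–156, 2025.

Phalguni Nanda and Zaiwei Chen. Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework. *arXiv:2605.10671*, 2026.

## APPENDIX

**Guide.** Appendices A–C prove the three lemmas, and Appendices D–E complete the proof of Theorem 3.3. Appendix F is needed only for Proposition 3.4.

**Azuma–Hoeffding inequality** (Azuma, 1967). If $Y_0,\dots,Y_{t-1}$ are martingale differences with $|Y_u|\le b_u$ for constants $b_u$, then $\Pr(\sum_uY_u\le-r)\le\exp(-r^2/(2\sum_ub_u^2))$ for $r>0$.

**Constants.** Since $L>\ln64>4$, we have $U\ge2D\ge D+1$. The parameter setting gives four numerical facts.

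- **(N1)** $\bar Q^2\sum_{u<K}\eta_u^2\le D$ and $W_t\ge\alpha\sqrt t$. The first uses $\sum_{k\le K}1/k\le\ln(eK)$.
- **(N2)** $y_0+(|\mathcal A|^{1-p}-1)/p\le U$. The left side equals $D-1+1/(1-p)\le D+1$.
- **(N3)** $24U\bar Q\le M\le25U\bar Q$. Indeed $M=\max\{y_0,\ 24U\bar Q+\frac1{p(1-p)}\}$, and $\frac1{p(1-p)}\le2\log_2\bar Q\le U\bar Q$.
- **(N4)** $34U\bar Q^2\le\varepsilon W_K\le38U\bar Q^2$, and so $\varsigma W_K\le19U$. To see this, let $x\ge18^2$ be the right side of (2). Then $2\alpha\sqrt x=36U\bar Q^2/\varepsilon$, and $x\le K<x+1$ by minimality. Since $2\alpha(\sqrt K-1)\le W_K\le2\alpha\sqrt K$, we get $|W_K-2\alpha\sqrt x|\le2\alpha\le2\alpha\sqrt x/18$.

### A Proof of Lemma 4.1 (dual step)

Fix $s$ and omit it. Suppose $\pi_t$ has full support. The partial derivative in $v_a$ of the objective in Step 3 is

$$\eta_t\tilde Q_t(a)+y_t(a)-v_a^{p-1}/(1-p).$$

It tends to $-\infty$ as $v_a\to0$, so the minimizer has full support. At the minimizer, all partial derivatives therefore share one value $\eta_t\lambda_t$. This is (5). All estimates lie in $[0,\bar Q]$, so a value $\lambda_t\notin[0,\bar Q]$ would move every probability strictly in the same direction, which is impossible. In particular $|y_{t+1}(a)-y_t(a)|\le\eta_t\bar Q$.

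Regard a probability $x$ as a function of $y=x^{p-1}/(1-p)$, and let $f(y):=x^p/p$. From $dx/dy=-x^{2-p}$ we get $f'=-x$ and $0\le f''=x^{2-p}\le x$. Taylor's formula between $y_u(a)$ and $y_{u+1}(a)$ gives

$$\pi_u(a)\big(y_{u+1}(a)-y_u(a)\big)=\frac{\pi_u(a)^p-\pi_{u+1}(a)^p}{p}+r_u(a), \tag{10}$$

where $0\le r_u(a)\le\frac12(\pi_u(a)+\pi_{u+1}(a))\,\eta_u^2\bar Q^2$. By (N1), $\sum_{u<K}\sum_ar_u(a)\le D$.

Summed over $a$, the left side of (10) is $y_{u+1}(\circ)-y_u(\circ)$. Hence

$$y_t(\circ)=y_0+\frac1p\Big(|\mathcal A|^{1-p}-\sum_a\pi_t(a)^p\Big)+\sum_{u<t}\sum_ar_u(a).$$

Since $1\le\sum_a\pi_t(a)^p\le|\mathcal A|^{1-p}$, fact (N2) gives $y_0\le y_t(\circ)\le U+D\le2U$. ∎

### B Proof of Lemma 4.2 (bias and hitting)

Condition on $\mathcal F_t$, and view the rollout as the beginning of an infinite trajectory of $\pi_t$. Full support and Assumption 2.1 make $P_{\pi_t}$ irreducible. So every $\tau_z$ is almost surely finite, whether or not $\pi_t$ is certified.

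(a) The full return $G(z):=\sum_{k\ge0}\gamma^kC_{\tau_z+k}\in[0,\bar Q]$ has mean $Q^{\pi_t}(z)$, by the strong Markov property. Costs lie in $[0,1]$ and $\gamma^{L_\gamma}\bar Q\le\varsigma$, so

$$\tilde Q_t(z)\le G(z)\ \text{ if $z$ is non-rare},\qquad \tilde Q_t(z)\ge G(z)-\varsigma\ \text{ if $z$ is rare or a target}. \tag{11}$$

If $\pi_t$ is certified, then $(s,a^*)$ is non-rare, and so every other pair at $s$ is rare or a target. Taking expectations in (11) proves (a) for real actions $a\ne a^*$. Also $\xi_t(s,a^*)=0$, and the case $a=\circ$ is an average of the others.

(b) Write $H_\theta(s)=\ell/q$ with $q=q_s(\ell)$, and cut time into blocks of $\ell+1$ steps. Whatever happened earlier, a block visits $s$ with probability at least $q$. At its first such visit, it plays $a$ with probability at least $\theta$. Thus the first $k=\lceil L/(\theta q)\rceil$ blocks all miss $z$ with probability at most $(1-\theta q)^k\le e^{-L}$. Their total length is at most $\frac{2L}{\theta q}\cdot2\ell=4LH_\theta(s)/\theta$. ∎

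### C Proof of Lemma 4.3 (certification and locking)

**The event.** Fix $s$ and $a\in\mathcal A^\circ$. Up to an $\mathcal F_u$-measurable term, $\xi_u(s,a)$ equals $\tilde Q_u(s,a)-\tilde Q_u(s,a^*)\in[-\bar Q,\bar Q]$. So the variables $\eta_u(\xi_u(s,a)-\mathbb E[\xi_u(s,a)\mid\mathcal F_u])$ are martingale differences bounded by $2\eta_u\bar Q$. This does not require certification. By Azuma–Hoeffding and (N1), the inequality

$$X_t(s,a)\ge\sum_{u<t}\eta_u\,\mathbb E[\xi_u(s,a)\mid\mathcal F_u]-3U \tag{12}$$

fails with probability at most $\exp(-9U^2/(8D))\le e^{-L}$. There are at most $2K|\mathcal S||\mathcal A|$ triples $(t,s,a)$ with $1\le t\le K$, so (12) holds for all of them with probability at least $1-\delta/16$. Fix such an outcome. The rest of the proof is deterministic.

**The induction.** Let $0\le t\le K$, and suppose $\pi_u$ is certified for all $u<t$. By (12), Lemma 4.2(a) and (N4),

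$$X_t(s,a)\ge-\varsigma W_K-3U\ge-22U .$$

Together with (6) and (8), this proves (9). Take $a=\circ$ in (9) and use Lemma 4.1:

$$R_t(s)+y_t(s,a^*)\le\gamma\|R_t\|_\infty+24U. \tag{13}$$

Both terms on the left are non-negative. Dropping the second and maximizing over $s$ gives $\|R_t\|_\infty\le24U\bar Q$. The right side of (13) is then at most $24U(\gamma\bar Q+1)=24U\bar Q\le M$. Dropping the first term now gives $y_t(s,a^*)\le M$. So $\pi_t$ is certified, and the induction continues.

Finally, take $a\in\mathcal A$ in (9). The left side is at least $W_tA^*(s,a)$ by (8), and the right side is at most $y_t(s,a)+M$. ∎

### D Convergence proof (Part A of Theorem 3.3)

Work on the event of Lemma 4.3, and let $d(s):=\sum_a\pi_K(a|s)A^*(s,a)$. We have

$$\sum_a\pi_K(a|s)\,y_K(s,a)=\frac1{1-p}\sum_a\pi_K(a|s)^p\le y_0. \tag{14}$$

Averaging the second bound in (1) therefore gives $W_Kd(s)\le y_0+M\le26U\bar Q$. By (N4), $d(s)\le(1-\gamma)\varepsilon$. Averaging (7) gives

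$$V^{\pi_K}-V^*=d+\gamma P_{\pi_K}(V^{\pi_K}-V^*), \tag{15}$$

so $\|V^{\pi_K}-V^*\|_\infty\le\bar Q\|d\|_\infty\le\varepsilon$. ∎

### E Sample complexity proof (Part B of Theorem 3.3)

**Step 1: Rollout lengths.** Let $h_t$ be the largest $H_\theta(s)$ over the states active at iteration $t$, or $0$ if there is none. By Lemma 4.2(b) and a union bound over $(t,z)$, with probability at least $1-\delta/32$ every iteration with a certified policy satisfies

$$m_t\le L_\gamma+4Lh_t/\theta .$$

Intersect with the event of Lemma 4.3, on which all iterates are certified. The intersection has probability at least $1-3\delta/32$.

**Step 2: Deadlines.** We claim that

$$s\text{ active at iteration }t\quad\Longrightarrow\quad(t+1)\,\rho(s)^2\le T. \tag{16}$$

An active state has a non-rare action $a\ne a^*$, so (1) gives $W_t\Delta(s)\le2M$. Also $W_t\varepsilon'\le38U\bar Q\le2M$, by (N4) and (N3). Hence $\alpha\sqrt t\,\rho(s)\le2M$. For $t\ge1$ this gives $(t+1)\rho(s)^2\le8M^2/\alpha^2\le T$, by (N3). For $t=0$, use $\rho(s)\le\bar Q$.

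**Step 3: Summation.** By (16), $h_t\le T\mathcal I_\infty/(t+1)$, so $\sum_th_t\le T\ln(eK)\,\mathcal I_\infty$.

For the other form, label each iteration that has an active state as follows. Take a state $s$ attaining $h_t$, and the largest integer $j\le J$ with $\Delta(s)\le2^{-j}$. Then $j\ge j_{\min}$ and $\rho(s)\ge2^{-j-1}$. By (16), at most $4T\cdot4^j$ iterations receive the label $j$, so $\sum_th_t\le4T\,\mathcal I_{\rm ph}$.

With Step 1 this proves (4), and hence the first inequality in (3). For the second, $\Delta(s)\le2^{-j}$ and $j\le J$ imply $\rho(s)\le2^{1-j}$. So each of the logarithmically many terms of $\mathcal I_{\rm ph}$ is at most $4\mathcal I_\infty$. This completes the proof of Theorem 3.3. ∎

### F Proof of Proposition 3.4

Work on the event of Appendix E. Fix $s$ and omit it. The additional ingredient is the upper bound $X_K(\circ)\le29U$. To prove it, split $X_K(\circ)=\sum_{u<K}\sum_a\eta_u\pi_u(a)\xi_u(a)$ according to whether $a$ is rare at iteration $u$.

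**Non-rare terms.** If $\pi_u$ is certified and $a\ne a^*$ is non-rare, then both $(s,a)$ and $(s,a^*)$ are targets. So (11) gives $\mathbb E[\xi_u(a)\mid\mathcal F_u]\le\varsigma$. The set of non-rare actions is $\mathcal F_u$-measurable, so Azuma–Hoeffding applies as in Appendix C, now to the upper tail. It bounds the total of the non-rare terms by $\varsigma W_K+3U\le22U$. Requiring this at every state adds at most $|\mathcal S|e^{-L}\le\delta/32$ to the failure probability.

**Rare terms.** If $a$ is rare at iteration $u$, then $\tilde Q_u(a)=\bar Q\ge\lambda_u$, so $\pi_{u+1}(a)\le\pi_u(a)$ by (5). Thus an action that first becomes rare at $u_0$ stays rare, with non-increasing probability. By (5),

$$\eta_u\xi_u(a)=\big[y_{u+1}(a)-y_u(a)\big]+\big[y_u(a^*)-y_{u+1}(a^*)\big]+\eta_u\big[Q^{\pi_u}(a^*)-Q^{\pi_u}(a)\big].$$

Multiply by $\pi_u(a)$ and sum over $u_0\le u<K$.

- The first term contributes at most $\theta^p/p+\sum_ur_u(a)$, by (10).
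- The second is at most $\pi_u(a)y_u(a^*)-\pi_{u+1}(a)y_{u+1}(a^*)$ at each $u$. It telescopes to at most $\theta M$.
- The third contributes at most $\theta E_K(a^*)\le\theta M$, because $Q^{\pi_u}(a)\ge V^*(s)$.

Here $\theta M=\theta^p/(1-p)\le\theta^p/p$. Moreover $|\mathcal A|\theta^p\le|\mathcal A|^{1-p}\le4(|\mathcal A|^{1-p}-1)\le4pD$, since $\theta\le1/|\mathcal A|$ and $|\mathcal A|^{1-p}\ge\sqrt2$. The rare terms therefore total at most $3|\mathcal A|\theta^p/p+D\le13D\le7U$. This proves $X_K(\circ)\le29U$.

**Conclusion.** Subtract (6) at $\circ$ from (6) at $a\in\mathcal A$. Using $y_K(\circ)\ge y_0$ and $X_K(a)\ge-22U$,

$$E_K(a)-R_K(s)=y_K(a)-y_K(\circ)+X_K(\circ)-X_K(a)\le y_K(a)-y_0+51U .$$

Average over $\pi_K$. By (8) and (14), $W_Kd+\gamma P_{\pi_K}R_K-R_K\le51U$ at every state. By (15), this reads

$$(I-\gamma P_{\pi_K})\big(W_K(V^{\pi_K}-V^*)-R_K\big)\le51U\,\mathbf 1 .$$

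The matrix $(I-\gamma P_{\pi_K})^{-1}$ is non-negative with row sums $\bar Q$. Hence $W_K(V^{\pi_K}-V^*)\le R_K+51U\bar Q\le75U\bar Q$. By (N4), $V^{\pi_K}-V^*\le\frac{75}{34}(1-\gamma)\varepsilon\le3(1-\gamma)\varepsilon$. ∎
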